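\documentclass[draftclsnofoot,10pt,onecolumn]{IEEEtran}

\usepackage{amssymb, amsthm, cite}
\usepackage[cmex10]{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cond}{Condition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Rsum}{R_{\sf sum}}
\newcommand{\RG}{R_{\sf G}}
\newcommand{\IG}{I_{\sf G}}
\newcommand{\err}{\mathsf{e}}
\newcommand{\ent}{\mathsf{h}}
\newcommand{\ab}{\bar{a}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Var}{Var}

\title{Exact Sum Rates for a Binary CEO Problem with Symmetric Private Contexts and Many Noisy Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For discrete CEO problems with Hamming distortion and an unlimited number of sensors, the classical theory gives the exponent with which the error decays in the sum rate. We determine the error itself, at finite rates, for a class of context-aware problems. The source is a uniform sign, and each sensor observes the product of the source and its own context variable through a noisy channel. The contexts are independent, symmetric in sign, and known only to the CEO. For finite, strictly positive channels that satisfy a one-sensor information inequality, we prove that above a finite threshold the optimal tradeoff is exactly $\Rsum=\kappa\tau/2+\IG(\tau)$, $P_e=Q(\sqrt\tau)$. Here $\IG(\tau)$ is the capacity of the binary-input Gaussian channel at signal-to-noise ratio $\tau$, and $\kappa$ is an explicit channel constant. The inequality holds for binary symmetric channels with crossover probability between $(2-\sqrt2)/4$ and $1/2$. For smaller positive crossover probabilities the formula fails at high rates. When the crossover probability is sufficiently close to $1/2$, we also prove that Berger-Tung coding with binary symmetric test channels is optimal at every distortion. The converse uses the private contexts, and it does not settle the problem with a common context or with no context.
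\end{abstract}

\section{Introduction} \label{sec:intro}
A fusion center that collects compressed reports from many sensors has a limited total communication rate. Its designer needs to know the smallest error probability that this rate allows. The fusion center may also know things that the sensors do not. For instance, remote radio heads can compress their received signals without estimating their channels, while the central processor knows the gain and the polarity of each channel. Such knowledge is context information, and each sensor has its own.

The basic model is the CEO problem of Berger, Zhang, and Viswanathan \cite{BZV}. They found the exponent with which the error frequency for a discrete source decays when first the number of sensors and then the sum rate tend to infinity. Seo, Lim, and Kim \cite{SLK} extended the result to a CEO that has context information, and they emphasized the regime in which the average rate per sensor vanishes. Both exponents are given as optimizations over test channels. Neither determines the error at any finite rate.

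The quadratic Gaussian problem \cite{VB} is understood much better. Oohama \cite{Oohama98} found its rate-distortion function for unlimited sensors in closed form, and its rate region is known \cite{Oohama05, PTR}. For discrete sources, exact results are available for the binary erasure problem under erasure distortion \cite{WA}, for logarithmic loss \cite{CW}, and for observations that are conditionally independent given the decoder's side information \cite{Gastpar, TYG}. Under Hamming distortion, the criterion of \cite{BZV, SLK}, there are bounds such as \cite{He} and analyses of particular schemes such as \cite{MD}. We know of no exact result at finite rate in which the optimum requires an unbounded number of sensors.

The difficulty is that a hard decision uses only the sign of a log-likelihood ratio. Berger-Tung coding \cite{Tung} also conveys its magnitude, and pays for it. Structured codes can sometimes convey a function without conveying its arguments \cite{KM}, so a converse has to exclude any saving of this kind. It must do so exactly, and uniformly in the number of sensors.

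This work gives such a converse for a uniform binary source when each sensor has its own sign-symmetric context. The contributions are as follows.
\begin{itemize}
\item For finite, strictly positive channels that satisfy a one-sensor inequality, we find the rate-distortion function in closed form at all rates above a finite threshold (Theorem \ref{thm:main}). No finite number of sensors attains it.

\item We verify the inequality for a family of binary-output channels (Corollary \ref{cor:binary}). For binary symmetric channels with crossover probability $p\in(0,1/2)$, the closed form holds at high rates if $p>(2-\sqrt2)/4$ and fails at high rates if $p<(2-\sqrt2)/4$.

\item For binary symmetric channels with $p$ sufficiently close to $1/2$, we show that Berger-Tung coding with an unlimited number of sensors is optimal at every distortion (Theorem \ref{thm:all}).
\end{itemize}

Section \ref{sec:formulation} states the problem and the results. Sections \ref{sec:achievability} and \ref{sec:converse} prove Theorem \ref{thm:main}. Section \ref{sec:binary} treats binary sensors, Section \ref{sec:example} discusses an example and its relation to the problem without context, and Section \ref{sec:conclusion} concludes.

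\section{Problem Statement and Main Result} \label{sec:formulation}
\subsection{Problem Statement}
The source symbols $X(1),\ldots,X(n)$ are i.i.d.~and uniform on $\{-1,1\}$. Sensor $\ell\in[1:L]$ has a context $S_\ell(t)$ at time $t$, with values in a finite set $\mathcal S=-\mathcal S\subset\mathbb R\setminus\{0\}$. The contexts are i.i.d.~over $\ell$ and $t$, independent of the source, and symmetric: $p_S(s)=p_S(-s)>0$. Sensor $\ell$ observes $Y_\ell(t)$, the output of a channel $W(y|s)$ whose input is
\begin{align*}
T_\ell(t):=X(t)S_\ell(t).
\end{align*}
The channel acts independently over $\ell$ and $t$. Its output alphabet $\mathcal Y$ is finite, all $W(y|s)$ are positive, and $W(\cdot|s)\ne W(\cdot|-s)$ for some $s$.

Sensor $\ell$ sends a message $C_\ell$, which is a function of $Y_\ell^n$ with at most $e^{nR_\ell}$ values. The CEO forms $\widehat X^n$ from all messages $C^L$ and all contexts $S^{nL}$. The sum rate and the error frequency of the code are
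\begin{align*}
\Rsum=\sum_{\ell=1}^LR_\ell,\qquad P_e^{(n)}=\frac1n\sum_{t=1}^n\mathbb P[\widehat X(t)\ne X(t)].
\end{align*}
The achievable region is the closure of the set of pairs $(R,D)$ with $R\ge\Rsum$ and $D\ge P_e^{(n)}$ for some code, where $n$ and $L$ are unrestricted. It is convex by time sharing. Let $R(D)$ be the least achievable rate at distortion $D$, and let $P_e(R)$ be the least achievable distortion at rate $R$. Define $R_L(D)\in[0,\infty]$ in the same way with $L$ fixed.

In \cite{SLK} all sensors share one context, whereas here each has its own. The observations in our model are mutually independent, but they are dependent given the contexts. Hence the results of \cite{Gastpar, TYG} do not apply.

\medskip
\noindent\emph{Notation:} Logarithms are natural, $h$ is the binary entropy function, and $\|\cdot\|$ is the Euclidean norm. The index $t^c$ stands for all times other than $t$. We write $N$ for a standard normal variable, $Q(x)=\mathbb P[N>x]$, and $x^-=\max\{-x,0\}$. A generic pair $(T,Y)$ has law $p_S(s)W(y|s)$. Finally,
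\begin{align*}
b(x):=\log\cosh x,\qquad \phi(x):=\log2-h\Big(\frac{1+x}2\Big)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}.
\end{align*}

\subsection{Main Result}
For $f:\mathcal Y\to\mathbb R$, let $f_o(s)=\frac12\big(\E[f(Y)|T=s]-\E[f(Y)|T=-s]\big)$, and define
\begin{align}
\kappa:=\min_{f:\,f_o\not\equiv0}\frac{\E[\Var(f(Y)|T)]}{\E[f_o(T)^2]}. \label{eq:kappa}
\end{align}
The numerator is positive definite modulo constants, so the minimum is attained and positive. For $\tau>0$, let
\begin{align*}
\IG(\tau)&:=I(X;\sqrt\tau X+N)=\log2-\E\log\big(1+e^{-2\tau-2\sqrt\tau N}\big),\\
\RG(\tau)&:=\frac{\kappa\tau}2+\IG(\tau).
\end{align*}

A test channel is a kernel $p_{U|Y}$ with a finite output alphabet, so that $T-Y-U$ is a Markov chain. Its \emph{reliability} is the random variable
\begin{align*}
a_U:=\frac12\log\frac{p_{U|T}\big(U\,\big|\,|T|\big)}{p_{U|T}\big(U\,\big|\,{-|T|}\big)}.
\end{align*}
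Given $(U,|T|)$, the sign of $T$ equals $z\in\{-1,1\}$ with probability $e^{za_U}/(2\cosh a_U)$. Fix any $A$ such that $W(y|s)\le e^{2A}W(y|{-s})$ for all $y,s$. Then $|a_U|\le A$ for every test channel.

\begin{cond} \label{cond}
There is $\gamma>0$ such that every test channel satisfies
\begin{align*}
I(U;Y|T)\ge\E\big[\kappa\,b(a_U)+\gamma\,a_U^4\big].
\end{align*}
\end{cond}

The quantity $b(x)$ is the Chernoff information of a binary symmetric observation with reliability $x$. Very noisy test channels obtain it at a price of $\kappa$ nats per unit. The condition says that no test channel has a lower price, with a margin of fourth order. It concerns one sensor and one letter.

\begin{thm} \label{thm:main}
There is a constant $K_A$, depending only on $A$, with the following property. If Condition \ref{cond} holds and $\tau\ge K_A\max\{\kappa^{-2},\kappa/\gamma\}$, then at $D=Q(\sqrt\tau)$,
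\begin{align}
R(D)=\frac{\kappa\tau}2+\IG(\tau),\qquad P_e\big(\RG(\tau)\big)=Q(\sqrt\tau). \label{eq:main}
\end{align}
At these distortions, $R_L(D)\ge R(D)+\gamma(1-2D)^4/(2L)$ for every $L$.
\end{thm}
\begin{IEEEproof}
See Section \ref{sec:achievability} for achievability and Section \ref{sec:converse} for the converse.
\end{IEEEproof}

In the optimal scheme, the CEO in effect sees the source through a Gaussian channel with signal-to-noise ratio $\tau$. The sensors spend $\IG(\tau)$ nats on the source and $\kappa\tau/2$ nats on their observation noise. Since $\IG(\tau)\to\log2$, Condition \ref{cond} implies
\begin{align}
P_e(R)\sim2^{1/\kappa}\sqrt{\frac{\kappa}{4\pi R}}\,e^{-R/\kappa}\qquad(R\to\infty). \label{eq:asymp}
\end{align}
In particular, the exponent per rate, called $\alpha$ in \cite{SLK}, is $1/\kappa$.

We speak of \emph{binary sensors} if $\mathcal Y=\{-1,1\}$, $\mathcal S\subset(-1,1)$, and $W(y|s)=(1+ys)/2$. The context then sets both the polarity and the quality of an observation. If $\mathcal S=\{-\rho,\rho\}$ with $\rho\in(0,1)$, we speak of \emph{binary symmetric sensors}. Their crossover probability is $p=(1-\rho)/2$.

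\begin{cor} \label{cor:binary}
For binary sensors, let $\rho=\max\mathcal S$ and $m_2=\E[S^2]$. Then $\kappa=(1-m_2)/m_2$, and the following hold.
\begin{enumerate}
\item Condition \ref{cond} holds if $\rho^2(3-2m_2)<1$, and in particular if $\rho^2\le1/3$.
\item For binary symmetric sensors with $\rho^2<1/2$, formula \eqref{eq:main} holds whenever $\RG(\tau)\ge K_*/(1-2\rho^2)$, where $K_*$ is an absolute constant.
\item For binary symmetric sensors with $\rho^2>1/2$, formula \eqref{eq:main} fails for all sufficiently large $\tau$.
\end{enumerate}
\end{cor}

As $\rho\to0$, the distortions covered by part 2) fill the whole interval $(0,1/2)$. For small $\rho$ we can also treat the remaining distortions.

\begin{thm} \label{thm:all}
There is an absolute constant $\rho_0>0$ such that, for binary symmetric sensors with $\rho\le\rho_0$ and every $D\in(0,1/2]$,
\begin{align}
R(D)=\sup_{\mu\ge0}\ \inf_{L\ge1,\ \eta\in[0,1]^L}\Big\{I(Y^L;U^L|S^L)+\mu\big(\mathbb P[\widehat X\ne X]-D\big)\Big\}. \label{eq:all}
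\end{align}
Here the $U_\ell\in\{-1,1\}$ are generated separately by $p(u_\ell|y_\ell)=(1+\eta_\ell u_\ell y_\ell)/2$, and $\widehat X$ is the maximum a posteriori estimate of $X$ from $(U^L,S^L)$.
\end{thm}

We have not computed the constants $K_A$, $K_*$, and $\rho_0$. The results are related to earlier work as follows.
\begin{itemize}
\item For a Gaussian source of unit variance and noise variance $\sigma_N^2$, Oohama's formula \cite{Oohama98} can be written as $R=\sigma_N^2\tau/2+\frac12\log(1+\tau)$, $D=1/(1+\tau)$. Formula \eqref{eq:main} has the same form, although all alphabets in our model are finite.

\item Our converse starts from the argument of Wagner and Anantharam \cite{WA}. Their outer bound differs from the Berger-Tung inner bound by a random variable that is hidden from the decoder. Chen, Sun, and Xu \cite{CSX} used averaging and perturbation to show that this variable does not help in two-terminal direct source coding at low distortions. Here the decoder reproduces one bit per time, and the comparison must be uniform in $L$.

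\item Murayama and Davis \cite{MD} found a noise threshold $p\approx0.211$ above which vanishing rates per sensor give the best exponent, for a scheme that decompresses each message separately. The threshold $p=(2-\sqrt2)/4\approx0.146$ in Corollary \ref{cor:binary} is of the same kind, but it concerns all codes for our model.
\end{itemize}

\section{Proof of Achievability} \label{sec:achievability}
We show that $(\RG(\tau),Q(\sqrt\tau))$ is achievable for every $\tau>0$. Condition \ref{cond} is not needed.

\subsection{Coding Rate}
We use the Berger-Tung theorem with decoder side information \cite{Tung}, in the form stated in \cite[Proposition 1]{WA}. For separate test channels $p(u_\ell|y_\ell)$ and any estimate $\widehat X(U^L,S^L)$, it shows that the distortion $\mathbb P[\widehat X\ne X]$ is achievable with the rates $R_\ell=I(Y_\ell;U_\ell|U^{\ell-1},S^L)$. Their sum is
\begin{align}
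I(Y^L;U^L|S^L)=\sum_{\ell=1}^LI(U_\ell;Y_\ell|T_\ell)+\log2-H(X|U^L,S^L). \label{eq:BT}
\end{align}
Let $f$ attain \eqref{eq:kappa}, with $\E[f_o(T)^2]=1$. For large $L$, put $\epsilon=\sqrt{\tau/L}$ and give every sensor the test channel
\begin{align*}
p(u|y)=\frac{1+\epsilon uf(y)}2,\qquad u\in\{-1,1\}.
\end{align*}
Then
\begin{align*}
I(U;Y|T)=\E\phi(\epsilon f(Y))-\E\phi\big(\epsilon\E[f(Y)|T]\big)=\frac{\kappa\epsilon^2}2+O(\epsilon^4).
\end{align*}
Thus the sum over $\ell$ in \eqref{eq:BT} tends to $\kappa\tau/2$.

\subsection{Detection Error Probability}
The log-likelihood ratio for the source given $(U^L,S^L)$ is $2\sum_\ell a_{U_\ell}\sgn S_\ell=2X\Lambda$, where $\Lambda=\sum_\ell a_{U_\ell}\sgn T_\ell$. We have $a_U=\epsilon Uf_o(|T|)+O(\epsilon^2)$. The summands of $\Lambda$ are therefore i.i.d.~and of size $O(\epsilon)$. Their mean $\E[a_U\tanh a_U]$ and their variance are both $\epsilon^2+O(\epsilon^3)$. By the central limit theorem, $\Lambda$ converges in law to $\tau+\sqrt\tau N$.

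The error probability is at most $\mathbb P[\Lambda\le0]$, which tends to $Q(\sqrt\tau)$. Also $H(X|U^L,S^L)=\E h(1/(1+e^{2\Lambda}))$. The integrand is bounded and continuous, so this entropy tends to $\log2-\IG(\tau)$. Hence \eqref{eq:BT} tends to $\RG(\tau)$.

\section{Proof of Converse} \label{sec:converse}
We first reduce an arbitrary code to a mixture of product measures on $\{-1,1\}^L$. We then compare the mixture with one product measure, and that measure with a Gaussian law. Each comparison has an error term. The final step shows that a code which makes either term positive pays more in rate than it could gain.

In this section and the Appendix, $k$ and $K$ are positive constants that depend only on $A$ and may change from line to line. We write $x\asymp y$ if $ky\le x\le Ky$.

\subsection{Coding Rate Analysis}
For $a\in\mathbb R^L$ and $z\in\{-1,1\}^L$, let
\begin{align*}
B(a):=\sum_\ell b(a_\ell),\qquad P_a(z):=2^{-L}e^{\langle a,z\rangle-B(a)}.
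\end{align*}
We write $\E_a$ for expectation over $z\sim P_a$, so that $\E_0$ refers to uniform signs. Let $\nu$ be a positive pmf on $\{-1,1\}^L$, and let $Z\sim\nu$ be independent of $X$. The least error probability in estimating $X$ from $XZ$, and the conditional entropy $H(X|XZ)$, are
\begin{align*}
\err(\nu):=\frac12\sum_z\min\{\nu(z),\nu(-z)\},\qquad
\ent(\nu):=\sum_z\nu(z)\log\Big(1+\frac{\nu(-z)}{\nu(z)}\Big).
\end{align*}

\begin{prop} \label{prop:single}
Suppose that $c:[-A,A]\to\mathbb R$ satisfies $I(U;Y|T)\ge\E c(a_U)$ for all test channels. For every code with $L$ sensors, there is a finitely valued random pair $(a,J)$ with $a\in[-A,A]^L$ such that, with $\nu_J=\E[P_a|J]$,
\begin{align*}
\Rsum\ge\E\Big[\sum_\ell c(a_\ell)+\log2-\ent(\nu_J)\Big],\qquad P_e^{(n)}\ge\E\,\err(\nu_J).
\end{align*}
\end{prop}
\begin{IEEEproof}
By the symmetry of $p_S$, the pairs $(T_\ell(t),Y_\ell(t))$ are i.i.d.~and independent of $X^n$. Let $U_\ell(t)=(C_\ell,T_\ell(t^c))$, which is the output of a test channel with input $Y_\ell(t)$. As in \cite{WA},
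\begin{align*}
n\Rsum&\ge H(C^L|S^{nL})=I(X^n;C^L|S^{nL})+\sum_\ell I(C_\ell;Y_\ell^n|T_\ell^n)\\
&\ge\sum_t\Big[\log2-H(X(t)|C^L,S^{nL})+\sum_\ell I(U_\ell(t);Y_\ell(t)|T_\ell(t))\Big].
\end{align*}
Fix $t$. Let $a_\ell$ be the reliability of $U_\ell(t)$, let $Z_\ell=\sgn T_\ell(t)$, and put
\begin{align*}
G=\big((U_\ell(t),|T_\ell(t)|)_{\ell},\,X(t^c)\big),\qquad J=\big(C_\ell,\,S_\ell(t^c),\,|S_\ell(t)|\big)_\ell.
\end{align*}
Both $a$ and $J$ are functions of $G$. Given $G$, the vector $Z$ has law $P_a$. Moreover, $X(t)$ is independent of $(G,Z)$. The CEO's data $(C^L,S^{nL})$ are equivalent to $(J,X(t)Z)$, and $Z$ has law $\nu_J$ given $J$. Hence $H(X(t)|C^L,S^{nL})=\E\,\ent(\nu_J)$, and the error probability at time $t$ is at least $\E\,\err(\nu_J)$. To finish, draw $t$ uniformly and include it in $J$.
\end{IEEEproof}

The CEO knows $J$, but it need not know $a$. Hiding $a$ increases $\ent(\nu_J)$, and so it could reduce the rate.

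\subsection{Detection Error Probability}
For $\mu>0$, define
\begin{align*}
\Psi(\nu):=\mu\,\err(\nu)-\ent(\nu).
\end{align*}
Let $a$ be any finitely valued random vector in $[-A,A]^L$. Its coordinates may be dependent. We use the notation
\begin{gather*}
\nu=\E P_a,\qquad\ab=\E a,\qquad\Delta=\E B(a)-B(\ab)\ge0,\\
v=\|\ab\|^2,\qquad\beta=\sum_\ell\ab_\ell^4,\qquad\lambda(z)=\langle\ab,z\rangle.
\end{gather*}
Thus $\Delta$ measures how much of $a$ is hidden, and $\beta$ measures how far $\lambda$ is from Gaussian. Put $\xi_a=\log(P_a/P_{\ab})$. Averaging over $a$ gives $\E\xi_a(z)=-\Delta$ for every $z$. By Jensen's inequality,
\begin{align}
\nu(z)=P_{\ab}(z)\,\E e^{\xi_a(z)}\ge e^{-\Delta}P_{\ab}(z), \label{eq:domination}
\end{align}
and therefore
\begin{align}
\err(\nu)\ge e^{-\Delta}\err(P_{\ab})=\frac12e^{-\E B(a)}\,\E_0e^{-|\lambda|}. \label{eq:errbound}
\end{align}
The first lemma extends this comparison to $\Psi$.

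\begin{lem} \label{lem:mixture}
For every $\mu>0$,
\begin{align*}
\Psi(\nu)\ge e^{-\Delta}\Psi(P_{\ab})-K\Delta\Big[(1+v)^{-3/2}+\frac v\mu\Big].
\end{align*}
\end{lem}
\begin{IEEEproof}
Let $\mathcal E$ contain exactly one point of each pair $\{z,-z\}$, namely one with the smaller $\nu$-mass. Then $\err(\nu)=\nu(\mathcal E)$. Define an odd function $\lambda'$ by
\begin{align*}
\lambda'(z)=\begin{cases}
\lambda(z),&2|\lambda(z)|>\mu,\\
-|\lambda(z)|,&2|\lambda(z)|\le\mu,\ z\in\mathcal E,\\
|\lambda(z)|,&2|\lambda(z)|\le\mu,\ z\notin\mathcal E.
\end{cases}
\end{align*}
Conditional entropy is at most the logarithmic loss of any trial posterior. Using $2\lambda'$ as a trial log-likelihood ratio gives $\ent(\nu)\le\sum_z\nu\log(1+e^{-2\lambda'})$. Thus $\Psi(\nu)\ge\sum_z\nu g$, where
\begin{align*}
g=-\log(1+e^{-2|\lambda|})+\begin{cases}
(\mu-2|\lambda|)\one_{\mathcal E},&2|\lambda|\le\mu,\\
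\mu\one_{\mathcal E}-2\lambda^-,&2|\lambda|>\mu.
\end{cases}
\end{align*}
The coefficient of $\one_{\mathcal E}$ is nonnegative and even in $z$. Hence $\E_{\ab}g$ can only decrease if $\mathcal E$ is replaced by a set that picks from each pair a point with $\lambda\le0$. For that set, $\lambda'=\lambda$ and the expectation equals $\Psi(P_{\ab})$. It follows that
\begin{align*}
\E_{\ab}g\ge\Psi(P_{\ab}).
\end{align*}
We also have $g\ge-u$, where
\begin{align*}
u:=\log(1+e^{-2|\lambda|})+2\lambda^-\one\{2\lambda^->\mu\}.
\end{align*}

Let $\chi(x)=e^x-1-x$. By \eqref{eq:domination} and $e^{-\Delta}\ge1-\Delta=1+\E\xi_a$,
\begin{align*}
0\le\nu-e^{-\Delta}P_{\ab}\le P_{\ab}\,\E\chi(\xi_a).
\end{align*}
Splitting $\nu$ into $e^{-\Delta}P_{\ab}$ and the remainder gives
\begin{align*}
\Psi(\nu)\ge e^{-\Delta}\Psi(P_{\ab})-\E\,\E_{\ab}[u\,\chi(\xi_a)].
\end{align*}
The Appendix shows that for each fixed $a\in[-A,A]^L$,
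\begin{align}
\E_{\ab}[u\,\chi(\xi_a)]\le K\|a-\ab\|^2\Big[(1+v)^{-3/2}+\frac v\mu\Big]. \label{eq:remainder}
\end{align}
Since $b''\ge\sech^2A$ on $[-A,A]$, we have $\E\|a-\ab\|^2\le K\Delta$. This proves the lemma.
\end{IEEEproof}

Next we compare $P_{\ab}$ with a Gaussian law. Let $\zeta$ be the even part of $e^x\log(1+e^{-2x})$, and let $\psi(x)=\frac\mu2e^{-|x|}-\zeta(x)$. The definitions give
\begin{align}
\Psi(P_{\ab})=e^{-B(\ab)}\,\E_0\psi(\lambda). \label{eq:psi}
\end{align}
Differentiation shows that $\zeta-\zeta''=\sech$. The Fourier transforms of $\sech x$ and $e^{-|x|}$ are $\pi\sech(\pi\omega/2)$ and $2/(1+\omega^2)$. Hence
\begin{align}
\psi(x)=\int_{\mathbb R}w(\omega)\cos(\omega x)\,d\omega,\qquad w(\omega):=\frac{\mu-\pi\sech(\pi\omega/2)}{2\pi(1+\omega^2)}. \label{eq:fourier}
\end{align}
The law of $\sigma+\sqrt\sigma N$ has density $e^{x-\sigma/2}$ with respect to that of $\sqrt\sigma N$. Therefore
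\begin{align}
F(\sigma):=\int_{\mathbb R}w(\omega)e^{-\sigma\omega^2/2}d\omega=\E\psi(\sqrt\sigma N)=e^{\sigma/2}\big[\mu Q(\sqrt\sigma)-\log2+\IG(\sigma)\big]. \label{eq:F}
\end{align}

A Berry-Esseen bound would compare \eqref{eq:psi} with \eqref{eq:F} up to third powers of the $\ab_\ell$. Condition \ref{cond} pays only for fourth powers, so we need a finer estimate. Its proof adapts a device from Haagerup's work on the Khintchine inequality \cite{Haagerup}.

\begin{lem} \label{lem:gauss}
If $\mu\ge\pi$ and $v>0$, then $\E_0\psi(\lambda)\ge F(v)-2\mu\beta v^{-3/2}$.
\end{lem}
\begin{IEEEproof}
Discard the zero coordinates of $\ab$. Put $q_\ell=\ab_\ell^2/v$ and $\Pi(\omega)=\prod_\ell\cos(\omega\ab_\ell)$, so that $\E_0\psi(\lambda)=\int w\Pi$. We claim that
\begin{align}
e^{-v\omega^2/2}-\Pi(\omega)\le2\beta\omega^4e^{-v\omega^2/2}+\sum_\ell q_\ell\,\one\{|\omega\ab_\ell|>\pi/2\}\,|\cos(\omega\ab_\ell)|^{1/q_\ell}. \label{eq:cos}
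\end{align}
If $\beta\omega^4\le1$, then every $|\omega\ab_\ell|\le1$. The inequality $\log\cos x\ge-x^2/2-x^4$ on $[-1,1]$ gives $\Pi(\omega)\ge e^{-v\omega^2/2}(1-\beta\omega^4)$. If $\beta\omega^4>1$, use the weighted arithmetic-geometric mean inequality,
\begin{align*}
|\Pi(\omega)|\le\sum_\ell q_\ell|\cos(\omega\ab_\ell)|^{1/q_\ell}.
\end{align*}
Since $\cos x\le e^{-x^2/2}$ on $[-\pi/2,\pi/2]$, the terms with $|\omega\ab_\ell|\le\pi/2$ sum to at most $e^{-v\omega^2/2}$. This proves \eqref{eq:cos} in both cases.

Now $0\le w(\omega)\le\mu/(2\pi\omega^2)$. Integrated against $\omega^{-2}$, the first term on the right of \eqref{eq:cos} gives $2\sqrt{2\pi}\,\beta v^{-3/2}$. The integral of $|\cos x|^{1/q}$ over an interval of length $\pi$ is at most $\sqrt{2\pi q}$. Hence the $\ell$-th term of the sum gives at most
\begin{align*}
2q_\ell|\ab_\ell|\sum_{j\ge1}\frac{\sqrt{2\pi q_\ell}}{\pi^2(j-\frac12)^2}=\sqrt{2\pi}\,\ab_\ell^4v^{-3/2}.
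\end{align*}
Altogether $F(v)-\int w\Pi\le3\mu\beta v^{-3/2}/\sqrt{2\pi}\le2\mu\beta v^{-3/2}$.
\end{IEEEproof}

We also need a rough bound that holds for all $\beta$.

\begin{lem} \label{lem:ball}
$\E_0e^{-|\lambda|}\ge\max\{e^{-\sqrt v},\,k(1+v)^{-1/2}\}$.
\end{lem}
\begin{IEEEproof}
The first bound is Jensen's inequality, and it implies the second for $v\le12$. Let $g(x)=(1-e^{-|x|})\sgn x$, whose derivative is $e^{-|x|}$. Flipping $z_\ell$ and applying the mean value theorem gives $|\E_0[z_\ell g(\lambda)]|\le|\ab_\ell|e^{2A}\E_0e^{-|\lambda|}$. Thus
\begin{align*}
\E_0|\lambda|-1\le\E_0[\lambda g(\lambda)]\le ve^{2A}\,\E_0e^{-|\lambda|}.
\end{align*}
H\"older's inequality and $\E_0\lambda^4\le3v^2$ give $\E_0|\lambda|\ge\sqrt{v/3}$. This proves the second bound for $v\ge12$.
\end{IEEEproof}

\subsection{Final Step of Converse}
We first find the tangents of the curve in \eqref{eq:main}. The I-MMSE identity \cite{GSV} states that $\IG'(\sigma)$ is half the minimum mean-square error, which here equals $\E\sech^2(\sigma+\sqrt\sigma N)$. The change of measure used for \eqref{eq:F} then gives
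\begin{align*}
\frac d{d\sigma}\big[\RG(\sigma)+\mu Q(\sqrt\sigma)\big]=\frac{e^{-\sigma/2}}{2\sqrt{2\pi\sigma}}\,(\mu_\sigma-\mu),
\end{align*}
where
\begin{align}
\mu_\sigma:=\kappa\sqrt{2\pi\sigma}\,e^{\sigma/2}+\int_{\mathbb R}e^{-x^2/(2\sigma)}\sech x\,dx. \label{eq:mu}
\end{align}
The integral is at most $\pi$, and $\mu_\sigma$ increases continuously from $0$ to $\infty$. Consequently,
\begin{align}
\RG(\sigma)+\mu_\tau Q(\sqrt\sigma)\ge\RG(\tau)+\mu_\tau Q(\sqrt\tau)\qquad\text{for all }\sigma,\tau>0. \label{eq:tangent}
\end{align}

For a random vector $a$ as above, define
\begin{align*}
\mathcal R:=\kappa\,\E B(a)+\frac\gamma2\,\E\sum_\ell a_\ell^4+\log2-\ent(\nu)\ge0.
\end{align*}

\begin{prop} \label{prop:extremal}
There is $K_0\ge9$, depending only on $A$, such that the following holds. If $\tau\ge K_0\max\{\kappa^{-2},\kappa/\gamma\}$ and $\err(\nu)=Q(\sqrt\tau)$, then $\mathcal R\ge\RG(\tau)$.
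\end{prop}
\begin{IEEEproof}
Suppose that $\mathcal R<\RG(\tau)$, and put $\sigma=2\E B(a)=2B(\ab)+2\Delta$. The constants $k,K$ below do not depend on $K_0$.

\medskip
\noindent\emph{Rough bounds:} Fano's inequality gives $\ent(\nu)\le h(Q(\sqrt\tau))$. Hence
\begin{align*}
\frac\kappa2(\sigma-\tau)<\ent(\nu)-\log2+\IG(\tau)\le\min\big\{\IG(\tau),h(Q(\sqrt\tau))\big\}\le K\min\{\tau,\tau^{-1}\}.
\end{align*}
Since $\kappa^{-1}\le\sqrt{\tau/K_0}$, a sufficiently large $K_0$ ensures
\begin{align}
\sigma\le\tau+\tfrac12\min\{\tau,1\}. \label{eq:sigma}
\end{align}
Let $m(\tau)=\E e^{-\sqrt\tau|N|}=2e^{\tau/2}Q(\sqrt\tau)$. Then \eqref{eq:errbound} reads
\begin{align}
\E_0e^{-|\lambda|}\le e^{(\sigma-\tau)/2}m(\tau). \label{eq:local}
\end{align}
We have $m(\tau)\le\tau^{-1/2}$. Also $m(\tau)\le\exp(-\frac12\min\{\sqrt\tau,1\})$, by $m(1)<e^{-1/2}$, Jensen's inequality, and monotonicity. Combining \eqref{eq:sigma} and \eqref{eq:local} with the two bounds of Lemma \ref{lem:ball} gives
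\begin{align*}
v\ge\tfrac1{16}\min\{\tau,1\},\qquad1+v\ge k\tau.
\end{align*}
Together these imply $v\ge k\tau$. In the other direction, $v\le KB(\ab)\le K\sigma\le K\tau$. Finally, \eqref{eq:local} and Lemma \ref{lem:ball} give $e^{(\tau-\sigma)/2}\le Km(\tau)\sqrt{1+v}\le K$. We have shown that
\begin{align}
v\asymp\sigma\asymp\tau,\qquad|\sigma-\tau|\le K. \label{eq:comparable}
\end{align}

\medskip
\noindent\emph{Exact comparison:} Take $\mu=\mu_\tau$. Since $\kappa\sqrt\tau\ge3$, \eqref{eq:mu} and \eqref{eq:comparable} give
\begin{align*}
\mu\ge2\pi e^{\tau/2},\qquad\mu e^{-\sigma/2}\asymp\kappa\sqrt\tau.
\end{align*}
In particular, $v/\mu\le K(1+\tau)^{-3/2}$. Lemmas \ref{lem:mixture} and \ref{lem:gauss}, together with \eqref{eq:psi}, now yield
\begin{align}
\Psi(\nu)\ge e^{-\sigma/2}F(v)-\frac{K\kappa\beta}\tau-\frac{K\Delta}{(1+\tau)^{3/2}}. \label{eq:step1}
\end{align}
By \eqref{eq:fourier}, $w(\omega)\asymp\mu/(1+\omega^2)$. Hence $F$ is convex and decreasing, and
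\begin{align*}
-e^{-\sigma/2}F'(\sigma)\asymp\mu e^{-\sigma/2}\int_{\mathbb R}\frac{\omega^2e^{-\sigma\omega^2/2}}{1+\omega^2}d\omega\asymp\frac{\mu e^{-\sigma/2}}{\sqrt\sigma(1+\sigma)}\asymp\frac\kappa{1+\tau}.
\end{align*}
The inequality $b(x)\ge x^2/2-x^4/12$ gives $v\le\sigma-2\Delta+\beta/6$. Bounding $F$ from below by its tangent at $\sigma$, we get
\begin{align}
e^{-\sigma/2}F(v)\ge e^{-\sigma/2}F(\sigma)+\frac{k\kappa\Delta}{1+\tau}-\frac{K\kappa\beta}{1+\tau}. \label{eq:step2}
\end{align}
Combine \eqref{eq:F}, \eqref{eq:step1}, \eqref{eq:step2}, and $\E\sum_\ell a_\ell^4\ge\beta$. The result is
\begin{align*}
\mathcal R+\mu\,\err(\nu)\ge\RG(\sigma)+\mu Q(\sqrt\sigma)+\beta\Big(\frac\gamma2-\frac{K\kappa}\tau\Big)+\Delta\,\frac{k\kappa\sqrt{1+\tau}-K}{(1+\tau)^{3/2}}.
\end{align*}
For large $K_0$, the last two terms are nonnegative. By \eqref{eq:tangent} and $\err(\nu)=Q(\sqrt\tau)$, we obtain $\mathcal R\ge\RG(\tau)$, a contradiction.
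\end{IEEEproof}

We can now prove the converse. Set $K_A=16K_0$, let $\tau$ be as in Theorem \ref{thm:main}, and put $\mu=\mu_\tau$. We claim that every random vector $a$ as above satisfies
\begin{align}
\mathcal R+\mu\,\err(\nu)\ge\RG(\tau)+\mu Q(\sqrt\tau). \label{eq:line}
\end{align}
Write $\err(\nu)=Q(\sqrt{\tau'})$ with $\tau'\ge0$. If $\tau'\ge\tau/16$, then \eqref{eq:line} follows from Proposition \ref{prop:extremal} at $\tau'$ and \eqref{eq:tangent}. If $\tau'<\tau/16$, then
\begin{align*}
\mu\big[Q(\sqrt{\tau'})-Q(\sqrt\tau)\big]\ge\mu\,\frac{e^{-\tau/2}}{\sqrt{2\pi}}\cdot\frac{3\sqrt\tau}4\ge\frac{3\kappa\tau}4\ge\RG(\tau).
\end{align*}
The last step uses $\IG(\tau)\le\frac12\log(1+\tau)\le\sqrt\tau/2\le\kappa\tau/4$. Since $\mathcal R\ge0$, \eqref{eq:line} holds in this case too.

Apply Proposition \ref{prop:single} with $c(x)=\kappa b(x)+\gamma x^4$, and apply \eqref{eq:line} to the conditional law of $a$ given each value of $J$. Every code then satisfies
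\begin{align}
\Rsum+\mu_\tau P_e^{(n)}\ge\RG(\tau)+\mu_\tau Q(\sqrt\tau)+\frac\gamma2\,\E\sum_\ell a_\ell^4. \label{eq:final}
\end{align}
Dropping the last term and taking closures proves the converse for \eqref{eq:main}.

For the bound on $R_L$, note that $1-2\err(P_a)$ is the total variation distance between $P_a$ and $P_{-a}$. Their Bhattacharyya coefficient is $e^{-B(a)}$, so this distance is at most $\sqrt{1-e^{-2B(a)}}\le\|a\|$. Since $\err$ is concave, $1-2P_e^{(n)}\le\E\|a\|$. Also $\E\sum_\ell a_\ell^4\ge(\E\|a\|)^4/L$. Substituting into \eqref{eq:final} and taking closures completes the proof of Theorem \ref{thm:main}.

\section{Binary Sensors} \label{sec:binary}
This section evaluates Condition \ref{cond} for binary sensors and then extends the converse to all distortions.

\begin{IEEEproof}[Proof of Corollary \ref{cor:binary}]
Every function on $\mathcal Y$ is affine, so we may take $f(y)=y$ in \eqref{eq:kappa}. This gives the value of $\kappa$.

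For a test channel, put $\eta=\E[Y|U]$. Since $Y$ is uniform, $p(u|s)=p(u)(1+s\eta)$. Hence $U$ is independent of $|T|$, we have $\tanh a_U=\eta|T|$, and
\begin{align}
I(U;Y|T)=I(U;Y)-I(U;T)=\E\big[\phi(\eta)-\phi(\eta|T|)\big]. \label{eq:cost}
\end{align}
Let $m_{2j}=\E[S^{2j}]$. Using $b(x)=\sum_{j\ge1}(\tanh x)^{2j}/(2j)$, we obtain
\begin{align}
I(U;Y|T)-\kappa\,\E b(a_U)=\sum_{j\ge1}\frac{\E[\eta^{2j}]}{2j(2j-1)}\Big[1-m_{2j}\big(1+(2j-1)\kappa\big)\Big]. \label{eq:series}
\end{align}
Put $q=\rho^2(3-2m_2)$. By $m_{2j}\le\rho^{2j-2}m_2$ and Bernoulli's inequality,
\begin{align*}
m_{2j}\big(1+(2j-1)\kappa\big)\le\rho^{2j-2}\big(1+2(j-1)(1-m_2)\big)\le q^{j-1}.
\end{align*}
If $q<1$, then \eqref{eq:series} is at least $(1-q)\E[\eta^4]/12$. By convexity, $|a_U|\le|\eta|\artanh\rho$. Condition \ref{cond} therefore holds with $\gamma=(1-q)/(12\artanh^4\rho)$. This proves part 1).

For binary symmetric sensors, $\kappa=\rho^{-2}-1$ and $1-q=(1-\rho^2)(1-2\rho^2)$. If $\rho^2<1/2$, then $\kappa>1$ and $\artanh\rho\le1.25\rho<1$. We may thus take $A=1$ and $\gamma=\kappa(\kappa-1)/30$. Theorem \ref{thm:main} applies for
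\begin{align}
\tau\ge\tau_0:=\frac{30K_1}{\kappa-1}, \label{eq:tau0}
\end{align}
where $K_1$ is the value of $K_A$ at $A=1$. Since $\RG$ is increasing and $\RG(\tau_0)\le(\kappa+1)\tau_0/2=15K_1/(1-2\rho^2)$, part 2) follows.

If $\rho^2>1/2$, the bracket in \eqref{eq:series} is zero for $j=1$ and equals $1-q<0$ for $j=2$. Take a binary symmetric test channel with $|\eta|>0$ small. Then $b_0=b(a_U)$ is constant and $c_0=I(U;Y|T)<\kappa b_0$. With $L$ such sensors, \eqref{eq:BT} is at most $Lc_0+\log2$. By the Bhattacharyya bound, the error is at most $e^{-Lb_0}$. The resulting exponent $b_0/c_0$ exceeds the exponent $1/\kappa$ of \eqref{eq:main}, which proves part 3).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:all}]
Let $\Phi(\mu)$ be the infimum of $I(Y^L;U^L|S^L)+\mu\mathbb P[\widehat X\ne X]$ over the test channels in \eqref{eq:all}. The corresponding pairs are achievable, and $R(D)$ is finite, convex, and nonincreasing for $D>0$. By convex duality, it suffices to show that every code satisfies
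\begin{align}
\Rsum+\mu P_e^{(n)}\ge\Phi(\mu)\qquad\text{for all }\mu\ge0. \label{eq:goal}
\end{align}
The case $\mu=0$ is trivial. We take $\rho_0^2\le1/3$, so all reliabilities are at most $1$ in absolute value and the constants below are absolute.

\medskip
\noindent\emph{Large slopes:} By \eqref{eq:mu} and \eqref{eq:tau0}, $\mu_{\tau_0}=O(\sqrt\kappa)$ as $\rho\to0$. For small $\rho_0$, every $\mu>\kappa$ therefore equals $\mu_\tau$ for some $\tau\ge\tau_0$. The test channels of Section \ref{sec:achievability} are binary symmetric here, so $\Phi(\mu)\le\RG(\tau)+\mu Q(\sqrt\tau)$. Thus \eqref{eq:final} gives \eqref{eq:goal}.

\medskip
\noindent\emph{Small slopes:} Let $0<\mu\le\kappa$. By \eqref{eq:cost}, $I(U;Y|T)=\E c(a_U)$, where
\begin{align*}
c(x)=\phi(\rho^{-1}\tanh x)-\phi(\tanh x),\qquad|x|\le\artanh\rho.
\end{align*}
Put $d_j=(\rho^{-2j}-1)/(2j-1)$. Then $d_1=\kappa$, and $d_j\ge d_{j-1}$ because $\rho^{-2}\ge3$. Termwise differentiation gives
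\begin{align*}
(c-\kappa b)'(x)=\sum_{j\ge2}(d_j-d_{j-1})(\tanh x)^{2j-1}.
\end{align*}
Hence $c-\kappa b$ is convex and nonnegative.

For a random vector $a$ with coordinates in the domain of $c$, let
\begin{align*}
\mathcal L(a)=\E\sum_\ell c(a_\ell)+\log2+\Psi(\nu).
\end{align*}
By Proposition \ref{prop:single}, applied with $A=\artanh\rho$, it suffices to prove $\mathcal L(a)\ge\Phi(\mu)$. If $a$ is deterministic, this follows from \eqref{eq:BT} with $\eta_\ell=\rho^{-1}|\tanh a_\ell|$, because $\err(P_a)$ and $\ent(P_a)$ do not depend on the signs of the $a_\ell$. In particular, $\Phi(\mu)\le\mathcal L(0)=\mu/2$.

For general $a$ we may therefore assume $\mathcal L(a)\le\mu/2$. Then $\kappa B(\ab)\le\E\sum_\ell c(a_\ell)\le\mu/2$, so $v/\mu\le K$. Lemma \ref{lem:mixture} and $\Psi(P_{\ab})\le\mu/2$ give
\begin{align*}
\Psi(\nu)\ge\Psi(P_{\ab})-(\mu/2+K)\Delta.
\end{align*}
The convexity of $c-\kappa b$ gives $\E\sum_\ell c(a_\ell)\ge\sum_\ell c(\ab_\ell)+\kappa\Delta$. Adding these inequalities,
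\begin{align*}
\mathcal L(a)\ge\mathcal L(\ab)+(\kappa/2-K)\Delta\ge\Phi(\mu)
\end{align*}
when $\rho_0$ is small enough.
\end{IEEEproof}

\section{Example} \label{sec:example}
Consider binary symmetric sensors with $p=1/4$, so that $\rho=1/2$ and $\kappa=3$. Above the threshold of Corollary \ref{cor:binary}, the least sum rate for error $Q(\sqrt\tau)$ is $3\tau/2+\IG(\tau)$. By \eqref{eq:asymp},
\begin{align*}
P_e(R)\sim2^{1/3}\sqrt{\frac3{4\pi R}}\,e^{-R/3}.
\end{align*}

Some threshold is necessary, for this and every other $\rho$. Let $D=1/2-\delta$ with $\delta\to0$. One sensor with $\eta=2\delta/\rho$ attains $D$ at rate $\phi(\eta)\sim2\delta^2/\rho^2$. The curve \eqref{eq:main} would require a rate asymptotic to $\pi\delta^2/\rho^2$.

The example also bears on the problem without context \cite{BZV}, in which the sensors observe $X$ itself through binary symmetric channels with the same $p$. Fix encoders for that problem. Multiply the input of each encoder by a fixed sign sequence, and use the best decoder for the resulting code. Averaging its error over independent uniform sign sequences gives exactly the best error of the same encoders in our model.

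Some choice of signs does at least as well as the average. Hence our achievable pairs are achievable without context. Conversely, our lower bounds apply without context to every code whose best error is unchanged by these sign changes. This includes all encoders that are linear over $\mathbb F_2$, since a sign change only relabels their messages. The argument gives no such bound for arbitrary encoders.

\section{Conclusion} \label{sec:conclusion}
We studied a uniform binary source observed by an unlimited number of sensors, each with a sign-symmetric context known only to the CEO. For finite, strictly positive channels satisfying Condition \ref{cond}, the Hamming rate-distortion function has the closed form \eqref{eq:main} above a finite rate. For sufficiently noisy binary symmetric sensors, Berger-Tung coding is optimal at every distortion. The private contexts enter the converse through Proposition \ref{prop:single}, where they make the messages independent of the source. Whether \eqref{eq:main} also holds for all codes in the binary symmetric problem without context remains open.

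\appendix[Omitted Part in Proof of Lemma \ref{lem:mixture}]
We prove \eqref{eq:remainder}. Fix $a\in[-A,A]^L$, and put $r=\|a-\ab\|$ and $\theta=(\tanh A)/A$.

Under either $P_a$ or $P_{\ab}$, the mean of $\xi_a$ is, up to sign, a relative entropy between these two laws. Since $b''\le1$, its absolute value is at most $r^2/2$. By Hoeffding's lemma, $\xi_a$ is sub-Gaussian about its mean with variance proxy $r^2$. Hence
\begin{align}
(\E_a\xi_a^4)^{1/4}+(\E_{\ab}\xi_a^4)^{1/4}\le K(r+r^2). \label{eq:xi}
\end{align}
Similarly, $\lambda$ is sub-Gaussian under $P_a$ with variance proxy $v$, and
\begin{align}
\E_a\lambda=\sum_\ell\ab_\ell\tanh a_\ell\ge\theta v-r\sqrt v. \label{eq:mean}
\end{align}
Moreover, $0\le u\le\log(1+e^{-2\lambda})\le Ke^{-\theta\lambda/4}$. If $r\le\frac\theta2\sqrt{1+v}$, then \eqref{eq:mean} is at least $\theta v/2-1$, and so
\begin{align}
\E_au^2\le K\exp\Big(-\frac\theta2\Big(\frac{\theta v}2-1\Big)+\frac{\theta^2v}8\Big)\le Ke^{-\theta^2v/8}. \label{eq:u}
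\end{align}
Taking $a=\ab$ shows that the same bound always holds for $\E_{\ab}u^2$.

\medskip
\noindent\emph{Case 1: $r\le\frac\theta2\sqrt{1+v}$.} Use $\chi(x)\le x^2(1+e^x)/2$ and $e^{\xi_a}P_{\ab}=P_a$. By the Cauchy-Schwarz inequality, \eqref{eq:xi}, and \eqref{eq:u},
\begin{align*}
\E_{\ab}[u\chi(\xi_a)]\le\tfrac12\E_{\ab}[u\xi_a^2]+\tfrac12\E_a[u\xi_a^2]\le Kr^2(1+v)e^{-\theta^2v/16}\le Kr^2(1+v)^{-3/2}.
\end{align*}

\noindent\emph{Case 2: $r>\frac\theta2\sqrt{1+v}$.} Now $1+v\le Kr^2$. Use $\chi(x)\le e^x+|x|$ to get
\begin{align*}
\E_{\ab}[u\chi(\xi_a)]\le\E_au+\E_{\ab}[u|\xi_a|]\le\E_au+Kr^2e^{-\theta^2v/16}.
\end{align*}
It remains to bound the two parts of $\E_au$. Under $P_a$, the variable $\lambda$ is a sum of independent terms bounded by $A$, and its variance lies between $v\sech^2A$ and $v$. By the Berry-Esseen theorem, every interval of unit length has probability at most $K(1+v)^{-1/2}$. Summing over such intervals gives
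\begin{align*}
\E_a\log(1+e^{-2|\lambda|})\le K(1+v)^{-1/2}\le Kr^2(1+v)^{-3/2}.
\end{align*}
Finally, \eqref{eq:mean} implies $\lambda^-\le|\lambda-\E_a\lambda|+r\sqrt v$. Therefore
\begin{align*}
\E_a\big[2\lambda^-\one\{2\lambda^->\mu\}\big]\le\frac4\mu\E_a[(\lambda^-)^2]\le\frac{8v(1+r^2)}\mu\le\frac{Kr^2v}\mu.
\end{align*}
These bounds prove \eqref{eq:remainder}.

\end{document}
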